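# The Optimal Price of Target Movement in Online Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification against a target that has norm at most $B$, travels a total distance $D$, and suffers hinge loss $K$. In normalised units, Kivinen, Smola and Williamson bounded the number $M$ of mistakes by $M\le K+\sqrt{M(B^2+2BD)}$, using an algorithm tuned to $K$, $B$ and $D$. We show that for the Euclidean norm the correct quantity is $B^2+BD$. One deterministic algorithm, given none of $K$, $B$ and $D$, attains it up to a factor $1+O(B^{-1/2})$, uniformly in $K$ and $D$. A polynomial-time version attains it up to a factor $1+o(1)$ as $B\to\infty$. A matching lower bound holds even for algorithms that know all three quantities. For every $p$-norm with $2<p<\infty$ we also obtain a leading coefficient below 2. For separable data, a Perceptron with three phases is within two mistakes of optimal for all $B>1$ and $D\ge0$, and exactly optimal when $B^2$ is an odd integer.

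## 1 Introduction

An online classifier receives instances $x_t\in\mathbb R^n$ one at a time and must guess each label $y_t\in\{-1,+1\}$ before it is revealed. Suppose the instances lie in the Euclidean unit ball and some vector $u$ of norm at most $B$ has $y_tu\cdot x_t\ge1$ throughout. Then the Perceptron errs at most $B^2$ times, and in high dimension no deterministic algorithm can guarantee fewer than $\lfloor B^2\rfloor$ mistakes.

Now let the target move, covering a total distance $D$. Kivinen, Smola and Williamson [10] analysed a version of Gentile's ALMA [4] in this setting, using the projection technique of Herbster and Warmuth [6]. Their bound is $B^2+2BD$ on separable data, and it extends to targets with positive hinge loss and to $p$-norms. They left open how to dispense with tuning the algorithm to the target. Our question is: *how many mistakes does a unit of target movement really cost, and can this price be attained without tuning?*

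Later work has settled the order of magnitude. Cavallanti et al. [2] proved shifting bounds for a Perceptron whose weight decay depends on its mistake count. Zinkevich [15] introduced path length into online convex optimisation. Zhang et al. [14] obtained the optimal order of dynamic regret without knowing the path length, and Jacobsen and Cutkosky [7] and Jacobsen et al. [9] treated unbounded domains at the cost of logarithmic factors. Running the algorithm of [14] on the mistaken trials, with a doubling trick, already removes the tuning from [10], but loses a constant factor. Sakaue et al. [12] gave bounds for structured prediction in terms of surrogate loss and path length, with a lower bound of the same order. To our knowledge, no previous result lowers the coefficient of $BD$ below 2 or identifies its optimal value.

In this paper we show that the optimal Euclidean coefficient is asymptotically 1, at every noise level, and that no tuning is needed to reach it. This cannot be obtained by substituting a better regret bound for linear losses, because for those the coefficient 2 is unavoidable. Our main observation is that weight decay is cheaper than projection if the decay keeps pace with the target. The pace is unknown, but it is a scalar function of time, and learning it has a lower-order cost.

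Section 2 fixes the notation and Section 3 defines two algorithms. Their mistake bounds are proved in Section 4, and the lower bounds in Section 5.

## 2 Basic Setting

Fix $2\le p<\infty$ and let $1/p+1/q=1$. We assume throughout that $(p-1)\|x_t\|_p^2\le1$. The hinge loss of a comparison sequence $U=(u_1,\dots,u_T)$ is
$$\mathrm{Loss}(U)=\sum_t\max\{0,1-y_tu_t\cdot x_t\}.$$
The class $\mathcal U_q(B,D)$ consists of the sequences with $\|u_t\|_q\le B$ for all $t$ and path length $\sum_{t<T}\|u_t-u_{t+1}\|_q\le D$.

These units lose no generality. For instances with $\|x_t\|_p\le X$ and hinge loss at margin $\mu$, multiply $B$ and $D$ by $X\sqrt{p-1}/\mu$ and divide the loss by $\mu$.

Let
$$\Phi(K,E)=K+E/2+\sqrt{KE+E^2/4}$$
be the largest $M$ with $M\le K+\sqrt{ME}$. Theorem 2 of [10] says that if some $U\in\mathcal U_q(B,D)$ has $\mathrm{Loss}(U)\le K$, then ALMA tuned to $K,B,D$ satisfies
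$$\mathrm{Mist}(\text{ALMA})\le\Phi(K,B^2+2BD).\tag{1}$$
For $p=2$, let $\mathrm{Opt}(K,B,D)$ be the smallest mistake bound that deterministic algorithms knowing $K,B,D$ can guarantee under this assumption in every dimension.

Write $f^{-1}$ for the gradient of $\frac12\|\cdot\|_p^2$. We use two standard inequalities, the first from Ball et al. [1] and the second from the analysis of $p$-norm algorithms [5]:
$$\|a+b\|_q^2+\|a-b\|_q^2\ge2\|a\|_q^2+2(q-1)\|b\|_q^2,\tag{2}$$
$$\|\theta+g\|_p^2\le\|\theta\|_p^2+2f^{-1}(\theta)\cdot g+(p-1)\|g\|_p^2.\tag{3}$$

Both of our algorithms ignore the examples that they classify correctly. Deleting those examples increases neither the loss nor the path length of $U$. We therefore call a mistaken trial a *step*, and in Sections 3 and 4 the index $t$ counts steps.

## 3 The Algorithms

The building block is a $p$-norm update followed by shrinking. Given vectors $g_t$, a learning rate $\alpha>0$ and factors $\gamma_t\in[0,1]$, put $\theta_1=0$ and
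$$w_t=f^{-1}(\theta_t),\qquad\theta'_t=\theta_t+\alpha g_t,\qquad\theta_{t+1}=\gamma_t\theta'_t.\tag{4}$$
We speak of *decay at pace* $s_t\in[0,1]$ when $\gamma_t=(1-s_t)/(1+s_t)$, and of *projection to radius* $r$ when $\gamma_t=\min\{1,r/\|\theta_t'\|_p\}$. These are the two kinds of regularisation in [10], except that the decay may now vary with time.

Our first algorithm, PACE, combines experts that follow different decay schedules. It is specified by an integer-valued *resolution* function with $1\le m(b)\le b$. The choice $m(b)=b$ gives the best bound.

**Experts.** An expert is a tuple $e=(N,A,b,k)$. Here $N\in\{1,4,16,\dots\}$, and $A,b$ are integers with $1\le b\le A\le\sqrt N$. Set
$$m=m(b),\qquad\ell=\left\lceil\frac{Nb^2}{mA^2}\right\rceil,\qquad J=\left\lceil\frac N\ell\right\rceil,\qquad\beta=\frac A{\sqrt{mN}}.$$
The last component is a *schedule* $k\in\{0,\dots,2m\}^J$. Steps $1,\dots,N$ are divided into $J$ consecutive blocks of length $\ell$, the last possibly shorter. Since $Nb^2/(mA^2)\ge1$ and $mA^2/b^2\ge1$, we have
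$$\ell\le\frac{2Nb^2}{mA^2},\qquad J\le\frac{2mA^2}{b^2}.\tag{5}$$

The expert keeps a slow vector $w_t$ and a fast vector $v_t$. Its prediction $\hat y_{e,t}$ is $(w_t+v_t)\cdot x_t$ clipped to $[-1,1]$. Both vectors are updated by (4), with $g_t=y_tx_t$ if $y_t(w_t+v_t)\cdot x_t\le1$ and $g_t=0$ otherwise.

- The slow vector uses learning rate $A/\sqrt N$ and decay. Its pace is zero except at the last step of each block $j$. There the pace is 1 if $m^2$ divides $j$, and $k_j/(2m)$ otherwise.
- The fast vector restarts from zero in each block $j$. It uses projection to radius $r_j=b(k_j+1)/m$ and learning rate $r_j/\sqrt\ell$.

**Combining the experts.** Expert $e$ is *awake* at step $t$ if $\sqrt N<t\le N$. Its state on waking is computed from the stored examples. Let $t_e$ be the number of completed steps at which it was awake, and let $G_e$ be the sum of $y_t\hat y_{e,t}$ over those steps. Define
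$$W_e=\cosh(\beta G_e)\exp(-\beta^2t_e/2),\qquad\pi_e=\frac{\sqrt N}{A^5}\prod_{j=1}^J2^{-(k_j+1)},\qquad V=\sum_e\pi_e(W_e-1).$$
At any time only finitely many terms of $V$ are nonzero. Given an instance, PACE computes the values $V^+$ and $V^-$ that $V$ would take after a step with label $+1$ or $-1$. It predicts $+1$ if $V^-\le V^+$, and $-1$ otherwise.

Several ingredients here are borrowed. The hyperbolic cosine rule comes from Spencer's balancing games [13], and a prior of infinite mass over learning rates was used by Koolen and van Erven [11]. Experts indexed by a constant learning rate or discount factor appear in [14] and [8]. Adding a fine correction to a coarse predictor is a two-level form of chaining [3].

**Running time.** With $m(b)=b$, direct evaluation takes exponential time. With $m(b)=\max\{1,\lfloor(\log_2b)^{1/3}\rfloor\}$, the number of real operations per trial is polynomial in $n$ and $t$.

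To see this, note that only $O(t^2\log t)$ triples $(N,A,b)$ are awake at step $t$, all with $N<t^2$ and $b<t$. Both vectors of an expert are reset after each *epoch* of $m^2$ blocks. Its predictions in an epoch thus depend only on that epoch's part of $k$. For a fixed triple, each of the two sums $\sum_k\pi_e\exp(\pm\beta G_e)$ therefore factors over the epochs. Each factor has at most $(2m+1)^{m^2}\le3^{m^3}\le3b^2$ terms.

**The Three-Phase Perceptron.** Our second algorithm, TPP, is for separable data and $p=2$. It is given $B>1$ and $D\ge0$. Let
$$\nu=\frac{B^2+1}2,\qquad\gamma=\sqrt{1-1/\nu},\qquad\delta=\delta(B)=\sqrt{B^2+1}-\sqrt{B^2-1}.$$
TPP starts from $w=0$ and predicts with the sign of $w\cdot x$. It updates as follows.

1. On the first $\lceil\nu\rceil$ mistakes, $w\leftarrow w+yx$, except that the very first update adds $\varphi yx$, where $\varphi=\nu-\lceil\nu\rceil+1\in(0,1]$.
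2. On the next $\lfloor D/\delta\rfloor+1$ mistakes, $w\leftarrow\gamma w+yx$.
3. On all later mistakes, $w\leftarrow w+yx$.

A trial takes $O(n)$ time. Direct calculation gives
$$\gamma^2\nu+1=\nu,\qquad B^2=\nu(1+\gamma^2),\qquad\delta^2=2\nu(1-\gamma)^2=2\,\frac{1-\gamma}{1+\gamma}.\tag{6}$$
Also $\delta^{-2}=(B^2+\sqrt{B^4-1})/2$, whence
$$B-\frac1{2B^3}\le\frac1\delta\le B.\tag{7}$$

## 4 Worst-Case Mistake Bounds

We seek bounds of the form (1) with a smaller second argument. The coefficient that replaces 2 is
$$c_q=2-\frac{q(q-1)}2.$$
It equals 1 for $p=2$ and lies strictly between 1 and 2 for $p>2$.

**Theorem 1.** *For every sequence of examples, every integer $B\ge1$, every $D\ge0$ and every $U\in\mathcal U_q(B,D)$, the number $M$ of mistakes of PACE satisfies*
$$M\le\mathrm{Loss}(U)+\left(1+\frac{108}{\sqrt{m(B)}}\right)\sqrt{M(B^2+c_qBD)}.$$
*In particular, take $m(b)=b$. For all real $B\ge1$, if some $U\in\mathcal U_q(B,D)$ has $\mathrm{Loss}(U)\le K$, then*
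$$M\le\Phi\Big(K,\ \big(1+O(B^{-1/2})\big)(B^2+c_qBD)\Big),$$
*where the implied constant is absolute.*

The proof uses three lemmas. Part (a) of the first is the source of the gain. With $s_t=\|u_t-u_{t+1}\|_q/(2B)$, it has $B^2+c_qBD$ where projection has $B^2+2BD$. Part (b) is the known estimate for projection [6, 10], included for completeness.

**Lemma 1.** *Run (4) for $T$ steps with $(p-1)\|g_t\|_p^2\le1$. Let $U\in\mathcal U_q(B,D)$ and $R=\sum_tg_t\cdot(u_t-w_t)$.*

*(a) Under decay at paces satisfying $\|u_t-u_{t+1}\|_q\le2Bs_t$ for $t<T$,*
$$R\le\frac{\alpha T}2+\frac{B^2}{2\alpha}\Big(1+2c_q\sum_{t<T}s_t\Big).$$

*(b) Under projection to radius $B$, we have $R\le\alpha T/2+(B^2+2BD)/(2\alpha)$.*

*Proof.* By (3), $2\alpha g_t\cdot w_t\ge\|\theta_t'\|_p^2-\|\theta_t\|_p^2-\alpha^2$. Also $\alpha g_t\cdot u_t=(\theta_t'-\theta_t)\cdot u_t$. Sum over $t$, substitute $\theta_{t+1}=\gamma_t\theta_t'$, and use $\theta_T'\cdot u_T-\frac12\|\theta_T'\|_p^2\le\frac12\|u_T\|_q^2$. This gives
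$$\alpha R\le\frac{\alpha^2T}2+\frac{\|u_T\|_q^2}2+\sum_{t<T}\Delta_t,\qquad\Delta_t=\theta_t'\cdot(u_t-\gamma_tu_{t+1})-\frac{1-\gamma_t^2}2\|\theta_t'\|_p^2.\tag{8}$$

For (a), put $\kappa=q-1$ and write $\|\cdot\|$ for $\|\cdot\|_q$. We claim that
$$2\Delta_t\le2c_qB^2s_t+\frac\kappa2\big(\|u_t\|^2-\|u_{t+1}\|^2\big).\tag{9}$$
Both sides vanish if $s_t=0$, so suppose $s=s_t>0$. Let $a=(u_t+u_{t+1})/2$ and $d=(u_t-u_{t+1})/2$. Then
$$u_t-\gamma_tu_{t+1}=(1+\gamma_t)(sa+d),\qquad1-\gamma_t^2=s(1+\gamma_t)^2.$$
Maximising over $\theta_t'$ gives $2\Delta_t\le\|sa+d\|^2/s$.

By (2), the function $\psi(z)=\|a-zd\|^2-\kappa z^2\|d\|^2$ is midpoint convex, hence convex. For $z\ge1$ it lies above the line through its values at $\pm1$. Therefore
$$\psi(z)\ge\psi(0)+\frac z2\big(\|u_{t+1}\|^2-\|u_t\|^2\big).$$
Taking $z=1/s$ and multiplying by $s^2$ yields
$$\|sa-d\|^2\ge s^2\|a\|^2+\kappa\|d\|^2+\frac s2\big(\|u_{t+1}\|^2-\|u_t\|^2\big).$$
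Inequality (2), applied to $sa+d$ and $sa-d$, reads
$$\|sa+d\|^2\le2s^2\|a\|^2+2\|d\|^2-\kappa\|sa-d\|^2.$$
Combining these estimates,
$$2\Delta_t\le(2-\kappa)s\|a\|^2+(2-\kappa^2)\frac{\|d\|^2}s+\frac\kappa2\big(\|u_t\|^2-\|u_{t+1}\|^2\big).$$
Since $\|a\|\le B$, $\|d\|\le sB$ and $4-\kappa-\kappa^2=2c_q$, this proves (9). When (9) is inserted in (8), the norm terms add up to $\frac\kappa4\|u_1\|^2+(\frac12-\frac\kappa4)\|u_T\|^2\le B^2/2$. This proves (a).

For (b), write
$$\Delta_t=\gamma_t\theta_t'\cdot(u_t-u_{t+1})+(1-\gamma_t)\Big(\theta_t'\cdot u_t-\frac{1+\gamma_t}2\|\theta_t'\|_p^2\Big).$$
The first term is at most $B\|u_t-u_{t+1}\|_q$. The second is nonpositive, because $\gamma_t<1$ implies $\frac{1+\gamma_t}2\|\theta_t'\|_p\ge B$. ∎

For $p=2$, part (a) can be viewed as a static bound for the time kernel $\prod_{i=s}^{t-1}\gamma_i$, in the spirit of [9]. Here the kernel depends on the distance the target travels between times $s$ and $t$. The next lemma shows that a short description of that distance is enough.

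**Lemma 2.** *Let $B\ge1$ be an integer, let $U\in\mathcal U_q(B,D)$ have length $T$, and suppose $E:=B^2+c_qBD<T$. There is an expert $e$ with $b=B$, $T\le N<4T$, $A\le3\sqrt E$ and $\sum_j(k_j+1)\le3\beta^2N$ such that*
$$\sum_{t=1}^Ty_t\hat y_{e,t}\ge T-\mathrm{Loss}(U)-\sqrt{ET}-11\beta N.$$

*Proof.* Let $N$ be the least power of 4 that is at least $T$, and let $A=\lceil\sqrt{EN/T}\,\rceil$. Then $B\le\sqrt E\le A\le3\sqrt E$. Moreover $A\le\sqrt N$, because $E<T$ and $\sqrt N$ is an integer. We shall use
$$D\le A^2/B,\qquad\beta N=A\sqrt{N/m}\ge\sqrt N.$$

Parametrise the polygonal path through $u_1,\dots,u_T$ by $q$-norm arc length, so that $u_t=\Gamma(\lambda_t)$ with $0=\lambda_1\le\dots\le\lambda_T\le D$. Suppose blocks $1,\dots,J'$ meet $\{1,\dots,T\}$. For $j\le J'$ let $i_j=\lfloor m\lambda_t/B\rfloor$, where $t$ is the first step of block $j$. Let $i_{J'+1}=\lfloor m\lambda_T/B\rfloor$. Choose
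$$k_j=\min\{2m,\ i_{j+1}-i_j\}\quad(j\le J'),\qquad k_j=0\quad(j>J').$$
Then $\sum_jk_j\le mD/B$. By (5) and $m\le B$,
$$\sum_j(k_j+1)\le3mA^2/B^2\le3A^2/m=3\beta^2N.$$

For $t$ in block $j$, define $\bar u_t=\Gamma(i_jB/m)$. We have $y_t\hat y_{e,t}\ge\min\{1,y_t(w_t+v_t)\cdot x_t\}$ and $T-\mathrm{Loss}(U)=\sum_t\min\{1,y_tu_t\cdot x_t\}$. Concavity of $\min\{1,\cdot\}$ therefore gives
$$T-\mathrm{Loss}(U)-\sum_ty_t\hat y_{e,t}\le\sum_tg_t\cdot(\bar u_t-w_t)+\sum_tg_t\cdot(u_t-\bar u_t-v_t).\tag{10}$$

The sequence $\bar u_t$ has norm at most $B$ and is constant within blocks. Its jump after block $j$ is at most $\min\{2B,(i_{j+1}-i_j)B/m\}=Bk_j/m$. So Lemma 1(a) applies, with $\sum_ts_t\le D/(2B)+J/m^2$. The learning rate $\alpha=A/\sqrt N$ lies between $\sqrt{E/T}$ and $\sqrt{E/T}+1/\sqrt N$. Using (5), the first sum on the right of (10) is at most
$$\frac{\alpha T}2+\frac E{2\alpha}+\frac{c_qB^2J}{m^2\alpha}\le\sqrt{ET}+\frac{\sqrt N}2+\frac{4A\sqrt N}m\le\sqrt{ET}+\frac92\beta N.$$

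In block $j$ we have $\|u_t-\bar u_t\|_q\le\min\{2B,(i_{j+1}-i_j+1)B/m\}\le r_j$. Let $D_j$ be the path length of $U$ inside this block, which is also that of $u_t-\bar u_t$. By Lemma 1(b), the block contributes at most $(r_j+D_j)\sqrt\ell$ to the second sum. By (5), that sum is at most
$$\Big(2D+\frac{BJ}m\Big)\sqrt\ell\le\frac{4A^2}B\cdot\frac{B\sqrt{2N}}{A\sqrt m}=4\sqrt2\,\beta N.$$
Finally, $9/2+4\sqrt2<11$. ∎

On the other hand, no expert can do well on the trials where PACE errs. The factor $\sqrt N$ in $\pi_e$ keeps an iterated logarithm of $T$ out of this estimate, which makes Theorem 1 uniform in the loss.

**Lemma 3.** *After $T\ge1$ steps of PACE, every expert with $N\ge T$ satisfies*
$$\sum_{t=1}^Ty_t\hat y_{e,t}\le\sqrt N+\frac{\beta N}2+\frac1\beta\Big(\ln(10A^5)+\ln2\sum_j(k_j+1)\Big).$$

*Proof.* For $|z|\le1$,
$$\tfrac12\cosh\big(\beta(G+z)\big)+\tfrac12\cosh\big(\beta(G-z)\big)=\cosh(\beta G)\cosh(\beta z)\le\cosh(\beta G)\exp(\beta^2/2).$$
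Hence $(V^++V^-)/2\le V$. A mistake replaces $V$ by $\min\{V^+,V^-\}$, so $V\le0$ at all times.

After $T$ steps, every expert has
$$1-W_e\le\beta^2t_e/2\le A^2\min\{T,N\}/(2N).$$
The schedule weights $\prod_j2^{-(k_j+1)}$ sum to at most 1, and there are $A$ choices of $b$. Consequently
$$\sum_e\pi_e\max\{0,1-W_e\}\le\frac12\sum_{A\ge1}\frac1{A^2}\sum_{N\in\{1,4,\dots\}}\frac{\min\{T,N\}}{\sqrt N}\le4\sqrt T,$$
since the parts $N\le T$ and $N>T$ of the last sum are each at most $2\sqrt T$.

As $V\le0$, every expert has $\pi_e(W_e-1)\le4\sqrt T$. If $N\ge T$, this gives $W_e\le5A^5\prod_j2^{k_j+1}$. Now use $W_e\ge\frac12\exp(\beta G_e-\beta^2N/2)$ and take logarithms. The steps before the expert wakes add at most $\sqrt N$. ∎

*Proof of Theorem 1.* Let $E=B^2+c_qBD$. If $M\le E$, then $M\le\sqrt{ME}$ and we are done. Otherwise take $T=M$ and the expert of Lemma 2. Since $\ln(10A^5)\le3A\le3A^2/m=3\beta^2N$, Lemma 3 gives
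$$\sum_ty_t\hat y_{e,t}\le\big(1+\tfrac12+3+3\ln2\big)\beta N\le7\beta N.$$
Comparing with Lemma 2, we get $M\le\mathrm{Loss}(U)+\sqrt{ME}+18\beta N$. The first claim follows from $\beta N=A\sqrt{N/m}\le6\sqrt{ME/m}$.

For real $B\ge1$, rounding $B$ up multiplies $E$ by at most $(1+1/B)^2$. This gives the second claim. ∎

To interpret the theorem, take $p=2$ and $D\gg B\gg1$. At low noise it halves the bound (1), and at high noise it divides the excess over $K$ by $\sqrt2$. With the polynomial-time resolution the same conclusions hold, with $O((\log B)^{-1/6})$ in place of $O(B^{-1/2})$. We have not optimised the constant 108, so the gain over a tuned ALMA is asymptotic in $B$. For separable data we can give a bound that needs no asymptotics.

**Theorem 2.** *Let $p=2$ and $B>1$. If some $U\in\mathcal U_2(B,D)$ has $\mathrm{Loss}(U)=0$, then*
$$\mathrm{Mist}(\text{TPP})\le2\lceil\nu\rceil-1+\lfloor D/\delta\rfloor<B^2+BD+2.$$

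The proof measures progress by a distance rather than a squared distance. Target movement then has a bounded price per unit, however far the target is from the hypothesis.

*Proof.* The second inequality follows from (7). For the first, let $k=\lfloor D/\delta\rfloor+1$ and suppose that $M=2\lceil\nu\rceil-1+k$ mistakes occur. The third phase then contains $\lceil\nu\rceil-1\ge1$ of them. For the analysis, let the $M$th update add $\varphi yx$ instead of $yx$. This affects none of the first $M$ mistakes.

Call the updates of phases 1 and 3 *additive*, and let $\omega_t\in\{\varphi,1\}$ be their weights. The weights total $\nu$ in phase 1 and $\nu-1$ in phase 3. In this proof, $w_t$ is the vector after step $t$, and $\xi_t$ is the total additive weight so far. Thus $\xi_0=0$, $\xi_t=\nu$ throughout phase 2, and $\xi_M=B^2$. Since $y_tw_{t-1}\cdot x_t\le0$, induction using $\omega_t^2\le\omega_t$ and $\gamma^2\nu+1=\nu$ gives $\|w_t\|^2\le\xi_t$.

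Define
$$a=\nu(1+\gamma)=\frac1{1-\gamma},\qquad h=\sqrt{2a-B^2},\qquad S=\frac{a^2}{h^2}.$$
Here $a-B^2=\sqrt{\nu(\nu-1)}-(\nu-1)\in(0,\frac12]$. Hence $h>1$ and $S-B^2=(a-B^2)^2/h^2\in(0,\frac14)$. Our potential is
$$\Psi_t(u)=\sqrt{(S-\xi_t)Q_t(u)},\qquad Q_t(u)=\xi_t\|u\|^2-2a\,u\cdot w_t+a^2.$$

*Target movement.* For $t\ge1$,
$$Q_t(u)=\xi_t\|u-aw_t/\xi_t\|^2+a^2\big(1-\|w_t\|^2/\xi_t\big).$$
So $Q_t\ge0$, and $\Psi_t$ is Lipschitz with constant $\sqrt{\xi_t(S-\xi_t)}$. For $1\le t<M$ the number $\xi_t-\nu$ is an integer, and $|\nu-S/2|\le\frac12$. For these $t$ the Lipschitz constant is therefore at most $\Lambda=\sqrt{\nu(S-\nu)}>0$.

*Additive steps.* Evaluate all functions at $u_t$. From $\|u_t\|\le B$ and $y_tu_t\cdot x_t\ge1$ we get $Q_t+\omega_th^2\le Q_{t-1}$. By the Cauchy–Schwarz inequality,
$$\Psi_t+\omega_th\le\sqrt{(S-\xi_t+\omega_t)(Q_t+\omega_th^2)}\le\Psi_{t-1}.$$

*Steps in phase 2.* Again at $u_t$, using $(1-\gamma)a=1$ and (6),
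$$Q_t-\gamma Q_{t-1}\le(1-\gamma)(\nu B^2+a^2)-2a=-\frac{2\gamma\nu}{1+\gamma}=-\frac{\gamma\nu\delta^2}{1-\gamma}.$$
Another application of Cauchy–Schwarz gives
$$Q_{t-1}\ge\frac{Q_t}\gamma+\frac{\nu\delta^2}{1-\gamma}\ge\big(\sqrt{Q_t}+\delta\sqrt\nu\big)^2.$$
Thus $\Psi_t\le\Psi_{t-1}-\Lambda\delta$.

Initially $\Psi_0=a\sqrt S=hS$. Adding up the three kinds of change,
$$\Psi_M(u_M)\le h(S-B^2)+\Lambda(D-k\delta)<h(S-B^2).$$
However, $\|w_M\|\le B$ and $a>B^2$ imply
$$Q_M(u_M)\ge(a-B\|u_M\|)^2\ge(a-B^2)^2=h^2(S-B^2).$$
Hence $\Psi_M(u_M)\ge h(S-B^2)$, a contradiction. ∎

## 5 Lower Bounds

We now show that both Euclidean bounds are tight. The hard instances are orthogonal, and the target drifts steadily rather than jumping.

**Theorem 3.** *For $B>1$, $D\ge0$ and $K\ge0$,*
$$\mathrm{Opt}(0,B,D)\ge2\lfloor\nu\rfloor-1+\lfloor D/\delta\rfloor,\qquad\mathrm{Opt}(K,B,D)>\Phi(K,B^2+D/\delta)-3.$$

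*Proof.* Let $h=\lfloor\nu\rfloor$, $k=\lfloor D/\delta\rfloor$ and $M=2h-1+k$. Present orthonormal instances $x_1,\dots,x_M$, and label each opposite to the algorithm's prediction. Put $\tau_t=\min\{\max\{t,h\},h+k\}$ and
$$u_t=\sum_{s=1}^M\gamma^{|\tau_t-\tau_s|}y_sx_s.$$
Then $y_tu_t\cdot x_t=1$, and the target moves only between times $h$ and $h+k$.

For $h\le t\le h+k$, let
$$L_t=\sum_{s\le t}\gamma^{2(\tau_t-\tau_s)},\qquad R_t=\sum_{s\ge t}\gamma^{2(\tau_s-\tau_t)}.$$
We have $L_h=h\le\nu$ and $L_{t+1}=\gamma^2L_t+1$, so $L_t\le\nu$ by (6). Symmetrically, $R_t\le\nu$. Hence $\|u_t\|^2=L_t+R_t-1\le B^2$. For $h\le t<h+k$,
$$\|u_t-u_{t+1}\|^2=(1-\gamma)^2(L_t+R_{t+1})\le\delta^2.$$
The path length is at most $k\delta\le D$, which proves the first claim. Note that $M>B^2+D/\delta-3$.

For the second claim, let $E=B^2+D/\delta$, $F=\Phi(K,E)$ and $g=\sqrt{E/F}\le1$. Then $F(1-g)=K$. The quantity
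$$B\delta(B)=\frac2{\sqrt{1+B^{-2}}+\sqrt{1-B^{-2}}}$$
decreases in $B$, so $\delta(B/g)\le g\,\delta(B)$. The construction with parameters $B/g$ and $D/g$ therefore has more than $E/g^2-3=F-3$ trials.

Truncate it to $\lfloor F\rfloor$ trials if it is longer, and multiply the targets by $g$. The resulting sequence lies in $\mathcal U_2(B,D)$ and has loss at most $F(1-g)=K$. More than $F-3$ trials remain, and every one is a mistake. ∎

**Corollary 1.** *For $B>1$, uniformly in $K\ge0$ and $D\ge0$,*
$$\mathrm{Opt}(K,B,D)-K=\big(1+O(B^{-1/2})\big)\big(\Phi(K,B^2+BD)-K\big).$$
*For $K=0$, the bound of Theorem 2 exceeds $\mathrm{Opt}$ by at most 2. If $B^2$ is an odd integer, then*
$$\mathrm{Opt}(0,B,D)=B^2+\Big\lfloor\frac D2\big(\sqrt{B^2+1}+\sqrt{B^2-1}\big)\Big\rfloor.$$

*Proof.* The function $E\mapsto\Phi(K,E)-K$ is increasing and at least $E$. Multiplying $E$ by $\lambda\ge1$ multiplies it by at most $\lambda$. The first claim now follows from Theorems 1 and 3 and (7). The others follow from Theorems 2 and 3, since $\nu$ is an integer when $B^2$ is odd. ∎

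Finally, we justify the remark that no general regret bound for linear losses has a coefficient below 2.

**Proposition 1.** *Fix an integer $h\ge1$ and let $D=2T/(h(h+1))$. Suppose a deterministic algorithm, knowing $T$ and $D$, chooses $w_t\in\mathbb R$ before seeing $g_t\in\{-1,+1\}$. As $T\to\infty$, there are $g_1,\dots,g_T$ and $U\in\mathcal U_2(1,D)$ with*
$$\sum_tg_t(u_t-w_t)\ge\Big(\sqrt{h/(h+1)}-o(1)\Big)\sqrt{2DT}.$$

*Proof.* Let the $g_t$ be independent uniform signs, so that $\mathbb E\sum_tg_tw_t=0$. Divide their random walk into stages. An odd stage ends when the walk is $h$ below its maximum in that stage. An even stage ends when it is $h$ above its minimum in that stage.

Let $\zeta_i$ be the distance from the starting point of stage $i$ to this extremum. By gambler's ruin, the $\zeta_i$ are independent geometric variables with mean $h$ and variance $h(h+1)$. The net displacement in stage $i$ is $\pm(\zeta_i-h)$. By Wald's identity, the stage lengths, which are independent and identically distributed, have mean $h(h+1)$.

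Between the extrema of stages $i$ and $i+1$, the walk moves by $h+\zeta_{i+1}$. Let $u_t=\pm1$ follow the direction of each of the first $\lfloor D/2\rfloor$ such moves that is complete by time $T$, and let $u_t=0$ elsewhere. The path length is at most $D$. By the law of large numbers, $T^{-1}\sum_tg_tu_t\to2/(h+1)$ almost surely, and hence in expectation by bounded convergence. Since $\sqrt{2DT}=2T/\sqrt{h(h+1)}$, the claim follows. ∎

PACE avoids this obstacle because its experts predict in $[-1,1]$ even though their weight vectors compete with targets of norm $B$. Learning the pace of the target is therefore much cheaper than learning its direction. We do not know whether $c_q$ is the optimal coefficient for $p>2$.
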